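# On the Throughput Optimality of Greedy Maximal Scheduling for Random Demands in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Pooling (LoP) factor is the fraction of capacity that greedy maximal scheduling (GMS) guarantees in its worst traffic direction. In large connected random graphs it is known to be at most 2/3. We determine the corresponding fraction in a typical direction. We consider single-hop traffic under primary interference, with link rates proportional to bounded i.i.d. demands; uniform traffic is a special case. In Erdős–Rényi (ER) graphs and their bipartite analogues, the fraction is *exactly* 1 with high probability. This holds for every edge probability, provided that it stays away from 1 when the demands are constant. In random geometric (RG) graphs on the unit square, the fraction tends to 1 in probability whenever the radius satisfies $r\le 1/2$ and $\pi nr^2\ge 1/\log n$. These guarantees of rate stability hold for every tie-breaking rule and every arrival process obeying a strong law of large numbers. The ER result rests on a stability condition valid in all graphs: GMS is stable if the Laplacian of the arrival rates has norm less than 1. A bipartite version gives full throughput under uniform traffic in every $n\times n$ input-queued switch.

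## I. Introduction

A link scheduler is judged first by the arrival rates that it can carry. Under primary interference the feasible schedules are matchings, and serving a maximum weight matching in each slot supports the interior of the capacity region [2]. Greedy Maximal Scheduling (GMS), or Longest Queue First, is a much cheaper substitute that builds its matching in order of decreasing queue length.

Every maximal scheduler supports half of the capacity region [3], [4]. In simulations, however, GMS often comes close to the optimum [6]. This paper proves that it does so in the two standard models of a random network, when the link demands are bounded and i.i.d.

### A. Related Work

Dimakis and Walrand [5] introduced Local Pooling (LoP), a condition on the topology that makes GMS optimal. Joo *et al.* [6], [7] defined the LoP factor $\sigma(G)$ and identified it with the worst-case efficiency of GMS. Birand *et al.* [8] characterized the graphs with $\sigma(G)=1$ by forbidden subgraphs. Such graphs have at most twice as many links as nodes.

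Wildman and Weber [1] studied $\sigma(G)$ in Erdős–Rényi (ER) and random geometric (RG) graphs. They proved that $1/2\le\sigma(G)\le 2/3$ with high probability above the giant component threshold. Thus LoP and connectivity exclude one another in both models.

Other work asks which individual rate vectors GMS supports. Li, Boyaci and Xia [9] obtained stability regions that can be much larger than the scaled capacity region. We use one of them, but its definition involves a polytope for every set of links, so deciding membership is the difficulty. Li and Negi [10] gave an easily tested region based on ordering the links. In dense ER graphs and large switches with uniform traffic, their test certifies only $1/2+o(1)$ of capacity, because the last link in the order is charged for the loads at both of its endpoints.

### B. Motivation & Contributions

The bound of 2/3 in [1] comes from traffic placed on a single cycle, chosen after the graph is drawn. It leaves open how much throughput GMS loses when the traffic is as random as the network. We answer this question through a directional factor $\sigma(G,w)$, defined in Sec. II, whose minimum over demand vectors $w$ is $\sigma(G)$.

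In Sec. III, we prove that GMS is stable on any graph if the Laplacian of the arrival rates has norm below 1 (Thm. 1). We extend this to allow a scattered set of nearly saturated nodes, and to cover switches (Thm. 2). To our knowledge, these are the first spectral stability conditions for GMS.

In Sec. IV, we prove that $\sigma(G,w)=1$ with high probability in ER graphs and random switches with bounded i.i.d. demands (Thm. 3). The edge probability is arbitrary, except that for constant demands it must stay away from 1.

In Sec. V, a separate geometric argument shows that $\sigma(G,w)\to1$ in probability in RG graphs, for the same demands, when $r\le1/2$ and $\pi nr^2\ge1/\log n$ (Thm. 4).

Both results cover the connected regime, so the exclusion found in [1] does not extend to typical traffic. Sec. VI concludes, and the longer proofs are in the Appendix.

## II. Model & Definitions

### A. Graphs and Demands

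The ER graph $G_{n,p}$ retains each link of $K_n$ independently with probability $p$. The random switch $G_{n,n,p}$ is obtained in the same way from $K_{n,n}$; for $p=1$ it is the $n\times n$ input-queued switch. The RG graph $G_{n,r}$ has $n$ independent uniform nodes in the unit square, linked when their distance is less than $r$. Both $p$ and $r$ may depend on $n$. An event holds *a.a.s.* if its probability tends to 1.

Fix a random variable $W\in[0,1]$ with mean $\mu>0$, whose law does not depend on $n$. *Random demands* $w=(w_e)$ are i.i.d. copies of $W$, attached to all node pairs independently of the graph and retained on its links. The case $W\equiv1$ is *uniform traffic*. Implicit constants may depend on the law of $W$.

Let $x$ be a nonnegative vector on the links of $G=(V,E)$, extended by zero to other pairs. The *load* of node $u$ is $x(u)=\sum_v x_{uv}$, and $D(x)=\max_u x(u)$. Let $A(x)$ be the symmetric matrix $(x_{uv})$, and let $-\tau(x)\le0$ be its least eigenvalue. The Laplacian $L(x)$ is defined by

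$$g^{T}L(x)g=\sum_{uv\in E}x_{uv}(g_u-g_v)^2=\sum_u x(u)g_u^2-g^{T}A(x)g. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $J$ for the all-ones matrix. If $G\subseteq K_{n,n}$, then $R(x)$ is the $n\times n$ matrix of entries of $x$ between the two sides.

### B. Queues

Time is slotted, and each link has a queue of single-hop packets. In each slot, GMS scans the nonempty queues from longest to shortest, breaking ties arbitrarily. It selects each link that shares no node with an earlier selection, and each selected link sends one packet.

Arrivals have *rate* $\lambda$ if the cumulative arrivals up to time $T$, divided by $T$, converge to $\lambda$ almost surely. No independence across links or slots is assumed. We say that GMS *stabilizes* $\lambda$ if the queue lengths satisfy $Q(T)/T\to0$ almost surely, for every such arrival process and every tie-breaking rule.

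The capacity region $\Lambda$ is the convex hull of the matchings of $G$. No policy stabilizes a rate outside $\Lambda$, and $D(\lambda)\le1$ on $\Lambda$.

### C. Local Pooling Along a Direction

**Definition 1 (Profiles and Safe Rates).** Let $S\subseteq E$ be nonempty, and let $M$ be a random maximal matching of the graph $(V,S)$, with any distribution. The vector $\nu_e=\mathbb P(e\in M)$, $e\in E$, is a *profile*. A rate $\lambda$ is *safe* if no profile satisfies $\nu\le\lambda$.

The safe rates form the interior of the region $\Omega$ of [9]. Lowering any coordinate of a safe rate keeps it safe.

**Lemma 1 (Safe Rates Are Stable [5], [9]).** *GMS stabilizes every safe rate.*

*Proof:* The standard fluid argument is recalled in App. B. ∎

In the Markovian setting of [9], with mutually independent i.i.d. arrivals, safety also gives positive recurrence [9, Thm. 3].

**Definition 2 (Directional LoP Factor).** For $w\ne0$, let $\bar w$ be the largest multiple of $w$ in $\Lambda$, and put

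$$\sigma(G,w)=\sup\{s: s\bar w\text{ is safe}\}.$$

Set $\sigma(G,0)=1$.

By Lem. 1, $\sigma(G,w)\le1$. Equality means that GMS stabilizes every $\lambda\le s\bar w$ with $s<1$, so no scheduler has higher throughput in direction $w$. The usual LoP factor is the least $s$ such that some point of $s\Lambda$ dominates a profile. Hence $\sigma(G)=\min_w\sigma(G,w)$.

Since $\bar w\le w/D(w)$,

$$tw\text{ safe for all }t<1/y\quad\Longrightarrow\quad\sigma(G,w)\ge D(w)/y. \tag{2}$$

Large degrees and uniform traffic do not by themselves make $\sigma(G,w)$ close to 1. Replace each node of a hexagon by $m$ nodes and each side by $K_{m,m}$. Choose a random pair of opposite sides, and a uniform perfect matching on each. This gives a profile equal to $1/(3m)$ on every link, whereas the uniform capacity is $1/(2m)$.

Given a profile, call a node *idle* if $M$ does not cover it. Node $u$ is idle with probability $q_u=1-\nu(u)$. By maximality,

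$$\text{the two ends of a link of }S\text{ are never both idle.} \tag{3}$$

## III. Spectral Conditions

### A. The Laplacian Condition

**Theorem 1 (Laplacian Condition).** *In any graph, if $\|L(\lambda)\|<1$, then $\lambda$ is safe.*

*Proof:* Suppose that $\nu\le\lambda$ is a profile. The diagonal entries $\lambda(u)$ of $L(\lambda)$ are less than 1, so every $q_u$ is positive. Define a random vector by

$$g_u=\frac{\mathbf 1\{u\text{ idle}\}}{q_u}-1. \tag{4}$$

Direct calculation and (3) give

$$\mathbb E g_u^2=\frac{\nu(u)}{q_u},\qquad \mathbb E(g_u-g_v)^2=\frac1{q_u}+\frac1{q_v}\quad(uv\in S). \tag{5}$$

Therefore

$$\mathbb E\,g^TL(\nu)g=\sum_{uv\in S}\nu_{uv}\Big(\frac1{q_u}+\frac1{q_v}\Big)=\sum_u\frac{\nu(u)}{q_u}=\mathbb E\|g\|^2>0.$$

But (1) gives $g^TL(\nu)g\le g^TL(\lambda)g\le\|L(\lambda)\|\,\|g\|^2$, a contradiction. ∎

Testing a matrix on centered indicators of independent sets is familiar from the bounds of Hoffman [11] and Lovász [12]. The additional fact here is that the same vector $\nu$ determines both the link weights and the idle probabilities, which produces an exact identity.

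The constant 1 is best possible. For odd $n\ge3$, the rate $\lambda\equiv1/n$ on $K_n$ has $\|L(\lambda)\|=1$, and no larger multiple of it lies in $\Lambda$.

**Corollary 1 (Spectral Bound on $\sigma(G,w)$).** *For every graph and every $w\neq0$,*

$$\sigma(G,w)\ge\frac{D(w)}{\|L(w)\|}\ge\frac{D(w)}{D(w)+\tau(w)}.$$

*Proof:* Combine Thm. 1 with (1) and (2). ∎

Since $\tau(w)\le D(w)$, this recovers the guarantee of 1/2. It is often much stronger. For fixed $\Delta\ge3$, a random $\Delta$-regular graph a.a.s. has least eigenvalue at least $-2\sqrt\Delta$ [13], so GMS carries at least $1-2/\sqrt\Delta$ of its uniform capacity. For gravity demands $w_{uv}=a_ua_v$ on $K_n$, we have $\tau(w)\le\max_u a_u^2$.

### B. Heavily Loaded Nodes and Switches

Thm. 1 has two limitations. It requires a margin at every node, so it does not give exact optimality in random graphs. It also yields only 1/2 in a regular bipartite graph, where $\tau=D$. The next result addresses both.

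For a set $H\subseteq V$ of *hubs*, let $\kappa(H)$ be the maximum, over $h\in H$, of the number of hubs within graph distance 2 of $h$, counting $h$ itself. A maximum over an empty set is 0.

**Theorem 2 (Spectral Condition with Hubs).** *Let $D(\lambda)<1$, let $H\subseteq V$, and put $\rho=\max_{u\notin H}\lambda(u)$. Then $\lambda$ is safe if*

$$\rho+\tau(\lambda)+4\kappa(H)\|\lambda\|_\infty<1. \tag{6}$$

*If $G\subseteq K_{n,n}$, the same holds with $\tau(\lambda)$ replaced by*

$$3\|R(\lambda)-\alpha J\|+5\alpha|H|, \tag{7}$$

*for any $\alpha\ge0$.*

*Proof:* See App. C. ∎

**Corollary 2 (Nearly Uniform Switches).** *In an $n\times n$ switch, $\lambda$ is safe if $D(\lambda)+3\|R(\lambda)-\alpha J\|<1$ for some $\alpha\ge0$. In particular, for every $n$, GMS stabilizes uniform traffic at every load below 1.*

*Proof:* Take $H=\emptyset$. ∎

## IV. ER Graphs

### A. Local Pooling

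**Theorem 3 (Exact Optimality in $G_{n,p}$ and $G_{n,n,p}$).** *Let $G$ be $G_{n,p}$ or $G_{n,n,p}$, with random demands $w$. Assume that $W$ is not almost surely constant, or that $\limsup p<1$. Then*

$$\lim_{n\to\infty}\mathbb P\big(\sigma(G,w)=1\big)=1.$$

*Proof:* See App. D. ∎

The proof compares two scales. The spectral terms in Thm. 2 are $O(\sqrt{np}+\sqrt{\log n})$ in units of demand. All but at most $n^{0.11}$ nodes fall short of the largest load by an amount of greater order. The exceptional nodes are few enough, or scattered enough, to serve as hubs.

**Remark 1.** The theorem does not depend on most of the network being lightly loaded. If $np/\log n\to\infty$, Chernoff's bound shows that a.a.s. every node has load $(1-o(1))D(w)$. Near capacity, GMS then keeps every node busy in almost every slot.

**Remark 2.** If $W$ is constant and $p\to1$, then Cors. 1 and 2, with Lem. 3 of the Appendix, still give $\sigma(G,w)\ge1-O(n^{-1/2})$ a.a.s.

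### B. Connectivity and Giant Components

**Corollary 3 (Optimality with Connectivity in $G_{n,p}$).** *Under the assumptions of Thm. 3, let $G=G_{n,p}$ with $\liminf np>1$. Then a.a.s. $G$ has a giant component, $\sigma(G)\le2/3$, and $\sigma(G,w)=1$. If $np-\log n\to\infty$, then $G$ is also a.a.s. connected.*

*Proof:* Combine Thm. 3 with the classical thresholds and the bound on $\sigma(G)$ in [1]. That bound extends to larger $p$ because adding links cannot increase $\sigma(G)$. ∎

## V. RG Graphs

### A. Local Pooling

The Fourier transform of a disk takes negative values, so one cannot expect $\tau(w)=o(D(w))$ in a dense RG graph. We use cliques instead. Joo *et al.* [7] bounded the performance of GMS in geometric graphs by examining a leftmost link. We extend such a link to a maximal clique, which lets us control the multiple counting of common neighbors.

Identify nodes with their positions. Write $z^1$ for the first coordinate of $z$, and $B(z)$ for the open disk of radius $r$ about $z$. Almost surely, the nodes have distinct first coordinates.

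Call a tuple $C=(u_1,\dots,u_k)$ of $k\ge2$ distinct nodes *admissible* if all its nodes lie in $B(u_1)$ and $u_2^1>u_1^1$. Define the regions

$$\Gamma_1=\{z\in B(u_1):z^1\ge u_2^1\},\qquad \Gamma_2=\{z\in B(u_2):z^1\ge u_1^1\},$$

and $\Gamma_i=B(u_i)$ for $i\ge3$. The regions $\Gamma_1$ and $\Gamma_2$ are congruent to the two pieces into which a chord cuts a disk. Hence

$$\sum_{i=1}^k\operatorname{area}(\Gamma_i)=(k-1)\pi r^2. \tag{8}$$

For nodes $z\notin C$, put

$$Y_z=\frac1{k-1}\max_{1\le j\le k}\ \sum_{i\ne j}w_{u_iz}\mathbf 1\{z\in\Gamma_i\},\qquad T(C)=\sum_{z\notin C}Y_z.$$

Let $T_m$ be the maximum of $T(C)$ over admissible tuples with $k\le m$.

**Lemma 2 (Leftmost Clique Bound).** *For every integer $m\ge2$,*

$$\sigma(G_{n,r},w)\ge\min\Big\{\frac m{m+1},\ \frac{D(w)}{T_m+m}\Big\}.$$

*Proof:* Assume $w\neq0$, and let $\nu\le tw$ be a profile with link set $S$. Let $u_1$ be the leftmost node incident to $S$, and let $u_2$ be its leftmost $S$-neighbor. Extend this pair to a maximal clique $C=(u_1,\dots,u_k)$ of $(V,S)$. Then $C$ is admissible, and all $S$-neighbors of $u_i$ lie in $\Gamma_i$.

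By (3), at most one node of $C$ is idle, so

$$k-1\le\sum_{i=1}^k\nu(u_i). \tag{9}$$

If $k>m$, this gives $1\le t(1+1/m)D(w)$.

Suppose that $k\le m$. By maximality of $C$, each node $z\notin C$ has at most $k-1$ $S$-neighbors in $C$. It therefore contributes at most $t(k-1)Y_z$ to the right side of (9). Links inside $C$ contribute at most $tk(k-1)$. Thus $1\le t(T_m+m)$. The lemma follows from (2). ∎

By (8), the statistic $T(C)$ effectively samples the area of one disk, as does the load of one node. This holds for exponential moments as well as for means, which allows us to cover sparse and dense graphs alike.

**Theorem 4 (Asymptotic Optimality in $G_{n,r}$).** *Suppose that $r\le1/2$ and $\pi nr^2\ge1/\log n$, and let $w$ be random demands. Then $\sigma(G_{n,r},w)\to1$ in probability.*

*Proof:* See App. E. ∎

### B. Connectivity and Giant Components

The range of Thm. 4 contains both the percolation threshold and the connectivity threshold [15].

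**Corollary 4 (Asymptotic Optimality with Connectivity in $G_{n,r}$).** *Let $G=G_{n,r}$ with $r\le1/2$ and $\pi nr^2-\log n\to\infty$, and let $w$ be random demands. For every $\varepsilon>0$, a.a.s. $G$ is connected, $\sigma(G)\le2/3$, and $\sigma(G,w)\ge1-\varepsilon$.*

*Proof:* Combine Thm. 4 with the connectivity threshold [15] and the bound on $\sigma(G)$ in [1]. ∎

## VI. Conclusion

The LoP factor of a large connected random network shows that GMS can lose a third of the capacity. For bounded i.i.d. single-hop demands, and in the ranges of Thms. 3 and 4, we have shown that with high probability it loses nothing in ER graphs and random switches, and only a vanishing fraction in RG graphs. Neither independent arrivals nor favorable tie-breaking is needed. For a given network and rate vector, Thm. 1 provides a sufficient test that takes one eigenvalue computation.

We have not determined whether $\sigma(G_{n,r},w)$ is a.a.s. exactly 1. The geometric proof uses a leftmost node, so it does not apply on a torus. Unbounded demands, other interference models and delay are also left open.

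## Appendix

### A. Ancillary Lemmas

Lem. 3 is quoted from the literature, and Lem. 4 collects standard tilting estimates. Lem. 5 is used for Thm. 2, and Lem. 6 for Thm. 3.

**Lemma 3 (Norm of a Random Matrix [14, Cor. 3.12, Rem. 3.13]).** *There is an absolute constant $c_0$ with the following property. Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered, and at most 1 in absolute value. If the variances in each row sum to at most $d$, then for all $y\ge0$,*

$$\mathbb P(\|X\|\ge c_0\sqrt d+y)\le me^{-y^2/c_0}.$$

Next, let $Z$ be a sum of a random number of independent copies of $W$. The number of terms is independent of the copies. It is either Poisson with mean $d$, or binomial with parameters $N\ge n-1$ and $p=d/N$. For $\theta\ge0$, put

$$K(\theta)=\log\mathbb Ee^{\theta Z},\qquad x(\theta)=K'(\theta),\qquad I(\theta)=\theta x(\theta)-K(\theta).$$

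**Lemma 4 (Exponential Tilting).** *Write $x=x(\theta)$ and $I=I(\theta)$.*

*(a) $0\le x'\le x$, $\ I'=\theta x'$, and $x\le ed+I$.*

*(b) $\mathbb P(Z\ge x+y)\le e^{-I-\theta y}$ for every real $y$.*

*(c) If $Z'$ has cumulant generating function $\gamma K$, with $0<\gamma\le1$, then*

$$\mathbb P(Z'\ge\gamma x-2\sqrt x)\ge\tfrac34e^{-\gamma I-2\theta\sqrt x}.$$

*(d) If $1/\log n\le d\le(\log n)^{3/2}$ and $n$ is large, then $I(\theta)=\log n$ for some $\theta=O(\log\log n)$.*

*Proof:* Tilt the law of $Z$ by $e^{\theta Z}$. It remains a sum of independent $[0,1]$-valued variables, or a compound Poisson variable with jumps in $[0,1]$. Its variance $x'$ is therefore at most its mean $x$. Differentiation gives $I'=\theta x'$.

Explicitly, $x=d\,\mathbb E[We^{\theta W}]$ in the Poisson case. In the binomial case this expression is divided by $1-p+p\,\mathbb Ee^{\theta W}\ge1$. Thus $x(\theta)\le ed$ for $\theta\le1$. For $\theta\ge1$ we have $I(\theta)\ge x(\theta)-x(1)$. This proves (a).

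Part (b) is Chernoff's bound. For (c), Chebyshev's inequality gives $|Z'-\gamma x|\le2\sqrt x$ with tilted probability at least 3/4. Undoing the tilt gives the claim.

For (d), choose $a>0$ with $b=\mathbb P(W\ge a)>0$, and take $\theta=(3/a)\log\log n$. The binomial denominator is at most 2 for large $n$. Hence $x\ge dab(\log n)^3/2$, and $I\ge x-ed\ge\log n$. Since $I$ is continuous and $I(0)=0$, (d) follows. ∎

**Lemma 5 (Switch Inequality).** *Let $G\subseteq K_{n,n}$, and let $H,\rho,\alpha$ be as in Thm. 2. Let $\nu\le\lambda$ be a profile with link set $S$, and let $M$ be a maximal matching of $(V,S)$. Suppose that $g$ vanishes on $H$ and equals $-1$ at both ends of every link of $M$ that avoids $H$. Then, with $\beta=\|R(\lambda)-\alpha J\|$,*

$$g^TL(\nu)g\le(\rho+3\beta+5\alpha|H|)\|g\|^2.$$

*Proof:* Let $V_1,V_2$ be the two sides, and write $g(X)=\sum_{u\in X}g_u$. Choose sets $X\subseteq V_1$ and $Y\subseteq V_2$ of idle non-hubs, of a common size $m$ that is as large as possible. Put $z=g(X)-g(Y)$.

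The two sides have equally many idle nodes. So the idle non-hubs outside $X\cup Y$ are no more numerous than the idle hubs. The non-hubs matched to hubs are no more numerous than the covered hubs. Links of $M$ that avoid $H$ contribute zero to $g(V_1)-g(V_2)$. Consequently $g(V_1)-g(V_2)=z+z'$, where $z'$ is a signed sum of at most $|H|$ coordinates of $g$. Thus

$$-2g(V_1)g(V_2)\le\tfrac12(z+z')^2\le\tfrac59z^2+5z'^2\le\tfrac59z^2+5|H|\,\|g\|^2.$$

Writing $R(\lambda)=\alpha J+F$ in (1), we obtain

$$g^TL(\lambda)g\le(\rho+\beta+5\alpha|H|)\|g\|^2+\tfrac59\alpha z^2. \tag{10}$$

By (3), $\nu$ vanishes on $X\times Y$, so

$$g^TL(\nu)g\le g^TL(\lambda)g-\sum_{u\in X,\,v\in Y}\lambda_{uv}(g_u-g_v)^2. \tag{11}$$

If $m=0$, then $z=0$ and we are done. Otherwise let $\delta=z/(3m)$. Since $\lambda\ge0$, the sum in (11) is at least

$$\sum_{u\in X,\,v\in Y}(\alpha+F_{uv})\big(2\delta(g_u-g_v)-\delta^2\big).$$

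The terms with $\alpha$ total $\alpha(2\delta mz-\delta^2m^2)=\frac59\alpha z^2$.

For the other terms, put $\ell=\|g|_X\|+\|g|_Y\|$. Then $|\delta|\sqrt m\le\ell/3$ and $\ell^2\le2\|g\|^2$. The terms with $F$ therefore have a total of absolute value at most

$$\beta\big(2|\delta|\sqrt m\,\ell+\delta^2m\big)\le\tfrac79\beta\ell^2\le2\beta\|g\|^2.$$

Substituting these estimates and (10) into (11) proves the lemma. ∎

For the last lemma, let $N=n-1$ for $G_{n,p}$ and $N=n$ for $G_{n,n,p}$. Put $d=Np$ and $s=\sqrt d+\sqrt{\log n}$.

**Lemma 6 (Separation of the Largest Loads).** *Under the assumptions of Thm. 3, suppose that $d\ge1/\log n$. There is a deterministic $x_1=x_1(n)$ such that, with $H=\{u:w(u)\ge x_1\}$:*

*(a) $(D(w)-x_1)/s\to\infty$ in probability;*

*(b) a.a.s. $\kappa(H)\le s$ and $p|H|\le s$.*

*Proof:* Each load $w(u)$ has the law of $Z$ in the binomial case.

*Choice of levels.* We claim that there are $\theta_1<\theta_2$ with

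$$I(\theta_1)=0.9\log n,\qquad I(\theta_2)=0.95\log n,\qquad\theta_2s=o(\log n). \tag{12}$$

For $d\le(\log n)^{3/2}$ this follows from Lem. 4(d).

Suppose that $d>(\log n)^{3/2}$. The demand on one potential link, counted as zero if the link is absent, has variance $p\operatorname{Var}W+p(1-p)\mu^2$. By assumption this is at least $cp$ for a constant $c>0$ and all large $n$. For $\theta\le1$, the tilted law of this demand has density at least $1/e$ with respect to the original law. So $x'(\theta)\ge cd/e$ and $I(\theta)\ge cd\theta^2/(2e)$. Hence $\theta_2=O(\sqrt{\log n/d})$ and $\theta_2s=O(\sqrt{\log n})$, proving (12).

Put $x_i=x(\theta_i)$. Lem. 4(a) and (12) give

$$x_2\le3s^2,\qquad \frac{x_2-x_1}s\ge\frac{0.05\log n}{\theta_2s}\to\infty. \tag{13}$$

*Proof of (a).* Fix a set $U$ of $\lceil n^{0.98}\rceil$ nodes, all on one side in the bipartite case. For $u\in U$, let $Z_u$ be the demand on links from $u$ to $V\setminus U$. These variables are independent. Each has cumulant generating function $\gamma K$, where $0\le1-\gamma=O(n^{-0.02})$.

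By Lem. 4(c), (12) and (13), each $Z_u$ is at least $\gamma x_2-4s$ with probability at least $n^{-0.95-o(1)}$. So a.a.s. some $u\in U$ has this property. Take the first such $u$.

The links and demands inside $U$ are independent of this choice. Their contribution to $w(u)$ has mean $(1-\gamma)x(0)$ and variance at most $(1-\gamma)d=o(s^2)$. It is thus a.a.s. at least $(1-\gamma)x(0)-s$. Finally, Lem. 4(a) gives

$$(1-\gamma)(x_2-x(0))\le(1-\gamma)\theta_2x_2=o(s).$$

Hence $D(w)\ge x_2-6s$ a.a.s., and (a) follows from (13).

*Proof of (b).* By Lem. 4(b), $\mathbb E|H|\le2n^{0.1}$. So a.a.s. $|H|\le n^{0.11}$, which implies $p|H|\le\sqrt d\le s$. If $d\ge n^{1/4}$, it also implies $\kappa(H)\le s$.

Let $d<n^{1/4}$, and consider a potential path of length 1 or 2 with ends $u,v$. Remove from $w(u)$ and $w(v)$ the demands on links to other nodes of the path. The remaining sums are independent of each other and of the presence of the path. If $u,v\in H$, both sums are at least $x_1-2$.

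By Lem. 4(b), each sum is this large with probability at most $n^{-0.9}e^{2\theta_1}=n^{-0.9+o(1)}$. The expected number of such paths joining two hubs is therefore at most

$$2n(d+d^2)\,n^{-1.8+o(1)}=o(1).$$

Thus $\kappa(H)\le1$ a.a.s. ∎

### B. Lem. 1 (Safe Rates Are Stable)

*Proof:* Fix a sample path on which the arrivals have rate $\lambda$. Suppose that $\max_eQ_e(T_j)\ge\varepsilon T_j$ for some $\varepsilon>0$ and a sequence $T_j\to\infty$.

The scaled cumulative arrivals converge uniformly to $\lambda t$ on $[0,1]$, and cumulative services grow by at most 1 per slot. Along a subsequence, $Q(\lfloor T_jt\rfloor)/T_j$ therefore converges uniformly to a Lipschitz function $f(t)\ge0$.

Let $f_*=\max_ef_e$. Since $f_*(0)=0<f_*(1)$, there is a $t\in(0,1)$ at which $f$ and $f_*$ are differentiable and $f_*'(t)>0$. Necessarily $f_*(t)>0$. Let $S=\{e:f_e(t)=f_*(t)\}$. For $e\in S$, the function $f_*-f_e$ has a minimum at $t$, so $f_e'(t)=f_*'(t)$.

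For small $\delta>0$ and large $j$, the queues of $S$ are nonempty and longer than all others throughout $[T_jt,T_j(t+\delta)]$. In each of these slots, GMS restricted to $S$ is a maximal matching of $(V,S)$. Average over the slots, and let $j\to\infty$ and then $\delta\to0$. The profiles with link set $S$ form a closed convex set. So $\nu_e=\lambda_e-f_*'(t)$, $e\in S$, defines a profile, and $\lambda$ is not safe. ∎

### C. Thm. 2 (Spectral Condition with Hubs)

*Proof:* Put $\eta=1-\rho-\tau(\lambda)$, with (7) in place of $\tau(\lambda)$ in the switch version. Write $\kappa=\kappa(H)$. By hypothesis,

$$\kappa\|\lambda\|_\infty<\eta/4\le1/4. \tag{14}$$

Suppose that $\nu\le\lambda$ is a profile with link set $S$. Every $q_u$ is positive because $D(\lambda)<1$.

For $u\notin H$, let $b_u=\sum_{h\in H}\nu_{uh}$. The hubs adjacent to $u$ are within distance 2 of one another, so there are at most $\kappa$ of them. Hence $b_u<\eta/4$.

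*Step 1: every link of $S$ contains a hub.* Let $S'$ consist of the links of $S$ that avoid $H$, and let $U$ be the set of their endpoints. Suppose that $U\ne\emptyset$. Define $g_u$ by (4) for $u\in U$, and set $g_u=0$ elsewhere.

Every link of $S$ at a node of $U$ either lies in $S'$ or ends in $H$. So (5) gives

$$\mathbb E\,g^TL(\nu)g=\sum_{u\in U}\frac{\nu(u)-b_u+b_u\nu(u)}{q_u}=\mathbb E\|g\|^2-\sum_{u\in U}b_u.$$

In every outcome, $g^TL(\nu)g\le(1-\eta)\|g\|^2$. This follows from (1) in the general version and from Lem. 5 in the switch version. Therefore $\eta\,\mathbb E\|g\|^2\le\sum_{u\in U}b_u$, and

$$\mathbb E\|g\|^2<|U|/4. \tag{15}$$

For $uv\in S'$, (3) gives $q_u\le\nu(v)$ and $q_v\le\nu(u)$. In particular, $\nu(u)\ge1-\rho\ge\eta$ for every $u\in U$. It follows that

$$
\begin{aligned}
\mathbb E\|g\|^2=\sum_{u\in U}\frac{\nu(u)}{q_u}
&\ge\sum_{uv\in S'}\nu_{uv}\Big(\frac1{q_u}+\frac1{q_v}\Big)\\
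&\ge\sum_{uv\in S'}\nu_{uv}\Big(\frac1{\nu(v)}+\frac1{\nu(u)}\Big)
=\sum_{u\in U}\Big(1-\frac{b_u}{\nu(u)}\Big)\ge\frac34|U|.
\end{aligned}
$$

This contradicts (15), so $S'=\emptyset$.

*Step 2: the hubs alone cannot support a profile.* Since $S\neq\emptyset$, (3) shows that some node $h$ has $\nu(h)\ge1/2$. By Step 1, every non-hub has $\nu(u)=b_u<1/4$. So $h$ is a hub.

Take an outcome in which $h$ is idle. Every $S$-neighbor of $h$ is then covered by a link of $M$, and that link contains a hub within distance 2 of $h$. There are at most $\kappa$ such links. Hence $h$ has at most $2\kappa$ $S$-neighbors. By (14), $\nu(h)\le2\kappa\|\lambda\|_\infty<1/2$, a contradiction. ∎

### D. Thm. 3 (Exact Optimality in $G_{n,p}$ and $G_{n,n,p}$)

*Proof:* By passing to subsequences, we may treat $d<1/\log n$ and $d\ge1/\log n$ separately. In the first case the expected number of cycles tends to 0. So $G$ is a.a.s. a forest, and forests have $\sigma(G)=1$ [5], [8].

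In the second case, take $x_1$ and $H$ from Lem. 6. Let $X=A(w)-\mathbb EA(w)$, where the expectation is over both links and demands. Lem. 3 gives $\|X\|=O(s)$ a.a.s.

For $G_{n,p}$, the matrix $\mathbb EA(w)$ has least eigenvalue $-p\mu$, so $\tau(w)\le\|X\|+1=O(s)$. For $G_{n,n,p}$, we have $\|R(w)-p\mu J\|=\|X\|$, and Lem. 6(b) gives

$$3\|R(w)-p\mu J\|+5p\mu|H|=O(s).$$

In both models, $4\kappa(H)\|w\|_\infty\le4s$.

Apply Thm. 2 to $\lambda=tw$, taking $\alpha=tp\mu$ in the bipartite case. A.a.s., simultaneously for all $t$, the left side of the relevant version of (6) is at most $t(x_1+O(s))$. By Lem. 6(a), this is at most $tD(w)$. Thus $tw$ is safe for every $t<1/D(w)$, and (2) gives $\sigma(G,w)=1$. ∎

### E. Thm. 4 (Asymptotic Optimality in $G_{n,r}$)

*Proof:* Put $d=\pi nr^2$, and use the Poisson case of Lem. 4, so that $K(\theta)=d\,(\mathbb Ee^{\theta W}-1)$. Fix $m\ge2$ and $0<\varepsilon<1/4$. We will find $x=x_n\to\infty$ such that a.a.s.

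$$T_m\le(1+\varepsilon)x,\qquad D(w)\ge(1-4\varepsilon)x. \tag{16}$$

The theorem then follows from Lem. 2, since $m$ is arbitrarily large and $\varepsilon$ arbitrarily small.

*Exponential moments.* Condition on the positions of an admissible tuple $C$ of size $k$. The variables $Y_z$, $z\notin C$, are then independent. For $\theta>0$, let $\psi(y)=e^{\theta y}-1$. This function is convex, vanishes at 0, and is nonnegative on $[0,\infty)$. Since $Y_z$ is an average of $k-1$ terms,

$$\psi(Y_z)\le\frac1{k-1}\sum_{i=1}^k\psi(w_{u_iz})\mathbf 1\{z\in\Gamma_i\}.$$

By (8), $\mathbb E\psi(Y_z)\le\pi r^2\,\mathbb E\psi(W)$. Hence

$$\mathbb Ee^{\theta T(C)}\le\big(1+\pi r^2\,\mathbb E\psi(W)\big)^n\le e^{K(\theta)}.$$

The expected number of admissible $k$-tuples is at most $nd^{k-1}$. A union bound gives

$$\mathbb P(T_m\ge y)\le mn(1+d)^{m-1}e^{K(\theta)-\theta y}\qquad(y>0). \tag{17}$$

By passing to subsequences, it suffices to treat the following two cases.

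*Case 1: $d>(\log n)^{3/2}$.* Take $x=\mu d$. For a small fixed $\theta>0$, we have $K(\theta)-\theta(1+\varepsilon)x\le-cd$ with $c>0$. Since $d\le n$ and $d/\log n\to\infty$, (17) proves the first half of (16).

A.a.s. some node lies within $\varepsilon r$ of the center of the square. It is linked to all other nodes in the central disk of radius $(1-\varepsilon)r$. This disk lies inside the square because $r\le1/2$, so it a.a.s. contains $(1+o(1))(1-\varepsilon)^2d$ nodes. The demands are independent of the positions, and the law of large numbers proves the second half of (16).

*Case 2: $1/\log n\le d\le(\log n)^{3/2}$.* Take $\theta=O(\log\log n)$ with $I(\theta)=\log n$, and let $x=x(\theta)$. Then $\theta x\ge\log n$, so $x\to\infty$. Also $x\le ed+\log n$, so $\theta\sqrt x=o(\log n)$. We have

$$K(\theta)-\theta(1+\varepsilon)x=-I(\theta)-\varepsilon\theta x\le-(1+\varepsilon)\log n,$$

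and (17) proves the first half of (16).

For the second half, couple the nodes so that they a.a.s. contain a Poisson process of intensity $(1-\varepsilon)n$. Pack $\lfloor1/(2r)\rfloor^2=n^{1-o(1)}$ disjoint disks of radius $r$ into the square. In each, consider the concentric inner disk of radius $\varepsilon r$ and the annulus with radii $\varepsilon r$ and $(1-\varepsilon)r$.

The inner disk contains a Poisson point with probability $n^{-o(1)}$, because $d\ge1/\log n$. Given that it does, choose one such point. It is linked to every Poisson point of the annulus. The total demand on these links has cumulant generating function $\gamma K$, where $\gamma=(1-\varepsilon)(1-2\varepsilon)$. By Lem. 4(c), this total is at least $\gamma x-2\sqrt x$ with probability at least $n^{-\gamma-o(1)}$.

The disks are independent and $\gamma<1$, so a.a.s. this occurs in at least one of them. Hence $D(w)\ge\gamma x-2\sqrt x\ge(1-4\varepsilon)x$ a.a.s. ∎
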